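# The Price of Orthogonality in RoBART: An Oracle Inequality over Oblique Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

RoBART takes all split normals in a tree from one orthogonal matrix, whereas an oblique tree chooses a hyperplane at every node. We quantify the statistical cost of this restriction. With a geometric prior on the number of trees and a polynomial cutpoint grid, we prove an oracle inequality comparing the RoBART posterior with oblique forests. It holds for every regression function and every fixed design, subject to a polynomially small margin around the comparison splits. Up to logarithmic factors, it has three consequences. If nested $K$-leaf oblique trees approximate the truth with error $K^{-s}$, $s\le1$, RoBART attains the oblique rate $n^{-s/(2s+1)}$. RoBART is adaptively minimax for anisotropic functions in unknown curvilinear coordinates with curved jumps. If the truth is a $K$-leaf oblique tree, the rate is $(K/n)^{1/3}$ in every dimension. A quantitative dissection invariant shows that the exponent $1/3$ is sharp. For polygonal step functions in the plane, a condition at the vertices decides whether the rate is $n^{-1/2}$ or $n^{-1/3}$.

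## 1 INTRODUCTION

Bayesian additive regression trees (BART) split on one predictor at a time (Chipman et al., 2010). Oblique BART allows an arbitrary hyperplane at each node (Nguyen et al., 2025). RoBART lies between them: each tree has one rotation, so its leaves are rectangular boxes in rotated coordinates (Heo and Jeong, 2026).

Heo and Jeong (2026) prove contraction when the truth has the same form as the model, with one fixed rotation per additive component. Their simulations instead use nonorthogonal features, nonlinear changes of coordinates, and curved jumps. It is not known whether RoBART adapts to such structure, or how much it loses relative to free hyperplanes.

A severe loss seems possible, since a general polytope cannot be tiled by finitely many boxes. We show that addition of trees largely removes this obstacle. Up to logarithmic factors, a polytope of any shape and dimension can be approximated with relative error $1/k$ by a signed sum of $k$ overlapping rotated boxes.

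Theorem 1 turns this approximation into a posterior oracle inequality over oblique forests. Relative to a sequence of nested oblique trees, orthogonality costs only logarithms at every rate down to $n^{-1/3}$. Theorem 2 deduces minimax adaptation to unknown curvilinear coordinates and curved jumps.

Theorem 3 shows that the threshold $n^{-1/3}$ cannot be improved. For example, on the square, RoBART has a nearly parametric rate at $\mathbf 1\{|x_1|>|x_2|\}$, the motivating function of Heo and Jeong (2026). At $\mathbf 1\{|x_1|>2|x_2|\}$, which is also a four-leaf oblique tree, its rate is $n^{-1/3}$ up to logarithms. Theorem 4 shows that a fixed number of rotations does not suffice for these adaptation results.

## 2 RELATED WORK

Posterior contraction for axis-aligned forests was established by Ročková and van der Pas (2020) and Ročková and Saha (2019). The former also use a geometric prior on the number of trees. Jeong and Ročková (2023) treat functions that are anisotropically smooth on axis-aligned pieces. Heo and Jeong (2026) allow a global rotation for each additive component. Cattaneo et al. (2024) compare greedy oblique trees with sums of ridge functions. None of these results compares shared rotations with free hyperplanes.

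Wedgelets (Donoho, 1999) and deep networks (Imaizumi and Fukumizu, 2019) attain nearly optimal rates for curved jumps. We know of no corresponding result for Bayesian forests. Our complexity measure is an empirical version of the sparsity of geometric wavelets (Dekel and Leviatan, 2005).

The rate $n^{-1/3}$ is known for mixed smoothness in a fixed coordinate system (Fang et al., 2021; McCartan and Huang, 2026). Our proof creates such smoothness locally, in coordinates adapted to each part of a polytope. It combines a Whitney-type partition of unity on the ellipsoids of Dikin (1967), the tensor differences of Smolyak (1963), and Maurey's sampling argument (Pisier, 1981). The lower bound uses a localized, randomized variant of the edge invariants of Hadwiger and Glur (1951).

## 3 MODEL

### 3.1 Regression model

Fix $p\ge2$ and $\sigma_0>0$. We observe
$$Y_i=f_0(x_i)+\xi_i,\qquad \xi_i\overset{\rm iid}\sim N(0,\sigma_0^2),\qquad x_i\in[-1,1]^p,\quad i\le n.$$
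The design and $f_0$ may depend on $n$. Let $\mu_n$ be the empirical design measure and $\|\cdot\|_n$ its $L_2$ norm. Write $L=\log n$ and
$$d_n=\|f-f_0\|_n+|\sigma-\sigma_0|.$$
The posterior *contracts at rate* $\varepsilon_n$ if $\mathbb E_0\Pi_n(d_n>M\varepsilon_n\mid Y)\to0$ for some fixed $M$. We call $\varepsilon_n$ a *lower rate* if $\mathbb E_0\Pi_n(d_n\le c\varepsilon_n\mid Y)\to0$ for some fixed $c>0$. For random designs, $\mathbb E_0$ also averages over the predictors.

### 3.2 Cutpoint grids and prior

The regression mean is $f(x)=\sum_{t=1}^Tg_t(Q_tx)$, where $Q_t\in\mathrm{SO}(p)$ and $g_t$ is an axis-aligned tree with constant leaves. Each leaf is a *rotated box* $\{x:Qx\in I_1\times\cdots\times I_p\}$, with possibly unbounded intervals $I_j$.

- **(P1)** $\Pi_n(T=t)=(1-\vartheta)\vartheta^{t-1}$ for $t\ge1$, with fixed $0<\vartheta<1$.
- **(P2)** Given $T$, the trees are independent and each $Q_t$ is Haar distributed. Each rotated coordinate has $b_n$ equally spaced cutpoints inside its empirical range. A node at depth $\ell$ attempts a split with probability $\nu^{\ell+1}$, where $0<\nu<1$. It draws a coordinate uniformly, and then a cutpoint uniformly among those interior to its cell. It is terminal if there is none.
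- **(P3)** Given the forest structure, the leaf means are independent $N(0,\tau^2)$. Independently, $\sigma^2$ is inverse gamma. The hyperparameters are fixed.
- **(P4)** $n^{\kappa+3}\le b_n\le n^{C_b}$ for fixed $\kappa\ge3$ and $C_b$.

Conditions (P2) and (P3) are those of Heo and Jeong (2026). Condition (P4) is a special case of their grid condition, and (P1) replaces their fixed $T$.

### 3.3 Oblique comparison forests

Fix a constant $C_0$ and a maximal polynomial degree. Consider a polynomial $q$ and a polytope
$$P=\{\lambda_1>0,\ldots,\lambda_m>0\}\subset(-2,2)^p,$$
where the $\lambda_i$ are affine functions with unit gradients. We call $q\mathbf 1_P$ an *admissible leaf* if $m\le C_0L$, if $\|q\|_P:=\sup_P|q|\le C_0$, and if
$$\min_{i\le m}\lambda_i(x_j)\ge n^{-\kappa}\quad\text{for every design point }x_j\in P.\tag{1}$$
An oblique tree is admissible if its open leaves, restricted to $(-2,2)^p$, are admissible and cover the design.

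No condition is placed on angles or aspect ratios. For independent predictors with a bounded density, any $O(n)$ prescribed hyperplanes satisfy (1) with probability $1-O(n^{2-\kappa})$.

Define
$$V_n(g)=\inf\sum_i\|q_i\|_{P_i}^{2/3}\mu_n(P_i)^{1/3},$$
where the infimum is over finite sums $\sum_iq_i\mathbf 1_{P_i}$ of admissible leaves that equal $g$ on the design. This functional is subadditive. For an admissible tree with $K$ constant leaves, Hölder's inequality gives
$$V_n(g)\le(K\|g\|_n)^{2/3}.\tag{2}$$

## 4 POSTERIOR CONTRACTION

### 4.1 Oracle inequality

**Theorem 1 (Oracle inequality over oblique forests).** *Assume (P1)–(P4). Suppose that $\varepsilon_n\to0$ and that, for some functions $g_n$,*
$$\varepsilon_n^2\ge L\|f_0-g_n\|_n^2+L^{4p+2}\{n^{-2/3}V_n(g_n)+n^{-1}\}.\tag{3}$$
*Then the RoBART posterior contracts at rate $\varepsilon_n$, uniformly over designs, truths, and comparison functions satisfying (3).*

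**Corollary 1 (Comparison with oblique trees).** *Assume (P1)–(P4).*

*(a) Let $g_n$ be a sum of a bounded number of admissible oblique trees with $K_n$ leaves in total. The posterior contracts at rate*
$$L^{1/2}\|f_0-g_n\|_n+L^{2p+1}(K_n/n)^{1/3},$$
*provided this sequence tends to zero.*

*(b) Fix $0<s\le1$ and put $J=\lceil(\log_2n)/(2s+1)\rceil$. Let $g_0,\ldots,g_J$ be admissible oblique trees with constant leaves, each partition refining the previous one. Suppose $g_j$ has at most $2^j$ leaves and $\|f_0-g_j\|_n\le C2^{-js}$. The posterior contracts at rate $L^{2p+2}n^{-s/(2s+1)}$.*

Up to logarithms, the rate in (b) is $\min_K(K^{-2s}+K/n)^{1/2}$. This is the bias–variance bound for an oracle that is given the oblique partitions. Nested partitions arise from any top-down growing rule.

The restriction $s\le1$ is mild. A $K$-leaf tree takes only $K$ values, so its population error is at least $c/K$ whenever $f_0(X)$ has a bounded density.

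### 4.2 Curvilinear coordinates and curved jumps

**Assumption 1 (Design and truth).** The predictors are independent draws from a fixed law $\mu$ with bounded density on $[-1,1]^p$. The truth is fixed and has the form
$$f_0(x)=\sum_{r=1}^Rh_r\{\Phi_r(A_rx)\}\prod_{l=1}^{m_r}\mathbf 1\{\psi_{rl}(A_rx)>0\}.$$
Here $A_r\in\mathbb R^{d_r\times p}$, and the maps $\Phi_r:\mathbb R^{d_r}\to\mathbb R^{d_r}$ and $\psi_{rl}:\mathbb R^{d_r}\to\mathbb R$ are $C^2$. Each $h_r$ is bounded. For some $\alpha_{rk}\in(0,1]$ and all $u,v\in\mathbb R^{d_r}$ and $t>0$,
$$|h_r(u)-h_r(v)|\le C\sum_{k=1}^{d_r}|u_k-v_k|^{\alpha_{rk}},\qquad \mu\{x:|\psi_{rl}(A_rx)|\le t\}\le Ct.$$
For each $r$, either $\Phi_r$ is affine or $\max_k\alpha_{rk}\le2\min_k\alpha_{rk}$.

Let $\bar\alpha_r$ be the harmonic mean of $\alpha_{r1},\ldots,\alpha_{rd_r}$.

**Theorem 2 (Adaptation to unknown coordinates).** *Under Assumption 1 and (P1)–(P4), the posterior contracts at rate*
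$$L^{2p+2}\sum_{r=1}^Rn^{-\bar\alpha_r/(2\bar\alpha_r+d_r)}.$$

Up to logarithms, this is the minimax rate when the coordinates are known and there are no jumps (see Jeong and Ročková, 2023). The prior uses none of the quantities in Assumption 1.

The class of Heo and Jeong (2026) is the case with row-orthonormal $A_r$, identity $\Phi_r$, and $m_r=0$. Assumption 1 also covers their four simulation functions on bounded designs.

### 4.3 The price of orthogonality

Let $f_0$ be a *polygonal step function* on the plane, meaning that it is constant on the cells of a finite line arrangement. For a point $v$ and an angle $\theta$, consider the four rays from $v$ in directions $\theta+j\pi/2$, $j=0,\ldots,3$. Let $\mathcal J(v,\theta)$ be the sum of the counterclockwise jumps of $f_0$ across these rays, near $v$. We call $f_0$ *balanced* if $\mathcal J(v,\theta)=0$ for all $v\in(-1,1)^2$ and all $\theta$.

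**Theorem 3 (Sharpness of the exponent).** *The upper bounds below hold under (P1)–(P4). The lower bounds hold under (P3) for every prior on the number of trees, rotations, and splits.*

*(a) Let $p=2$, let the predictors be independent and uniform, and let $f_0$ be a fixed polygonal step function. If $f_0$ is balanced, the posterior contracts at rate $Ln^{-1/2}$. Otherwise it contracts at rate $L^5n^{-1/3}$, and $L^{-1}n^{-1/3}$ is a lower rate.*

*(b) Let $p\ge2$, $\kappa\ge p+3$, and $1\le K_n\le n^{1-\eta}$ for a fixed $\eta>0$. There are design distributions and $\{0,1\}$-valued oblique trees $f_0$ with $3K_n$ leaves for which the posterior contracts at rate $L^{2p+1}(K_n/n)^{1/3}$, and $L^{-1}(K_n/n)^{1/3}$ is a lower rate.*

*(c) Let $p\ge3$, let the predictors be independent and uniform, and let $f_0$ be a fixed unbalanced polygonal step function of the first two coordinates. The posterior contracts at rate $L^{2p+1}n^{-1/3}$, and $L^{-1}n^{-2/5}$ is a lower rate.*

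Oblique trees with $3K$ leaves induce $n^{O(K)}$ partitions of the design, so least squares over them has error $O\{(KL/n)^{1/2}\}$ in part (b). Thus orthogonality changes the worst-case exponent from $1/2$ to exactly $1/3$, in every dimension.

### 4.4 Comparison with a fixed number of rotations

**Theorem 4 (Lower bound for boundedly many rotations).** *Let the predictors be independent and uniform, and let $f_0(x)=\mathbf 1\{\|x\|_2<1/2\}$. Consider any prior satisfying (P3) whose forests use at most a fixed number $T_0$ of distinct rotations. Then $L^{-1}n^{-1/(2p)}$ is a lower rate.*

This applies to BART with any number of trees and to RoBART with fixed $T$. At the same truth, Theorem 2 gives $n^{-1/(p+2)}$ up to logarithms. Hence Theorems 1 and 2 fail for fixed $T$ when $p\ge3$.

Appendix A proves Theorems 1 and 2 and Corollary 1. Appendix B proves Theorems 3 and 4.

## 5 DISCUSSION

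Sums of trees with shared rotations match nested oblique trees at all rates down to $n^{-1/3}$. Beyond that rate, a single unbalanced corner separates the two models.

The logarithmic exponents are not optimized. We do not know whether nestedness can be removed from Corollary 1(b). For the uniform design with $p\ge3$, Theorem 3(c) leaves a gap between the exponents $1/3$ and $2/5$. All results concern the exact posterior with fixed $p$ and give no guarantee for a sampler.

# Appendices

Constants $c,C>0$ depend only on quantities declared fixed, and $n$ is sufficiently large. We use the standard bound that $N$ affine functions on $\mathbb R^D$ produce at most $(N+1)^D$ patterns of the indicators $\mathbf 1\{\cdot\ge0\}$. In particular, rotated boxes cut out at most $n^C$ subsets of any $2n$ points.

## A Posterior Contraction for RoBART

### A.1 From a polytope to rotated boxes

Call a rotated box *separated* if every design point is at distance at least $10\sqrt p\,n^{-\kappa-3}$ from each of its bounding hyperplanes.

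**Lemma A.1 (Expansion of an oblique leaf).** *Let $q\mathbf 1_P$ be admissible and put $a=\|q\|_P\,\mu_n(P)^{1/2}$. There are finitely many separated rotated boxes $B\subset P$ and coefficients $|c_B|\le C$ such that*
$$\Big\|q\mathbf 1_P-\sum_Bc_B\mathbf 1_B\Big\|_n\le\frac{L^{4p}a}{n},\qquad\sum_B|c_B|^{2/3}\mu_n(B)^{1/3}\le L^{4p}a^{2/3}.$$

*Proof.* **Local ellipsoids.** For $z\in P$, define
$$|v|_z^2=\sum_{i=1}^m\left(\frac{\nabla\lambda_i\cdot v}{\lambda_i(z)}\right)^2.$$
This is a Euclidean norm because $P$ is bounded. If $|y-z|_z\le t<1$, then $|\lambda_i(y)/\lambda_i(z)-1|\le t$ for all $i$. Hence
$$y\in P,\qquad(1-t)|v|_y\le|v|_z\le(1+t)|v|_y.\tag{A.1}$$

Put $\rho=1/(10\sqrt p)$. Choose design points $z_1,\ldots,z_N\in P$ successively, with $|z_j-z_i|_{z_i}>\rho$ for all $i<j$, until no further choice is possible. Every design point in $P$ then satisfies $|x-z_j|_{z_j}\le\rho$ for some $j$.

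By (1), the values of $\lambda_i$ at design points in $P$ differ by a factor of at most $Cn^\kappa$. Divide this range into $O(\sqrt mL)$ intervals with endpoint ratio $1+\rho/\sqrt m$. Two points lying in the same interval for every $i$ satisfy $|y-z|_z\le\rho$, so they cannot both be centers. The endpoints define $O(m^{3/2}L)$ hyperplanes. Therefore
$$N\le CL^{5p/2}.\tag{A.2}$$

**Partition of unity.** Fix a smooth $\eta:\mathbb R\to[0,1]$ equal to one on $(-\infty,1]$ and zero on $[4,\infty)$. Set
$$\phi_j(x)=\eta(|x-z_j|_{z_j}^2/\rho^2),\qquad w_j=\phi_j\prod_{i<j}(1-\phi_i).$$
Then $\sum_jw_j=1-\prod_j(1-\phi_j)$ equals $\mathbf 1_P$ on the design.

Suppose the supports of $\phi_i$ and $\phi_j$ meet. By (A.1), the norms at $z_i$ and $z_j$ agree within a factor of two. In the norm $|\cdot|_{z_j}$, all such centers $z_i$ are within $6\rho$ of $z_j$ and are $\rho/2$ apart. A volume comparison bounds their number by a constant depending only on $p$.

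**Local rotations.** Fix $j$. By the spectral theorem, $|v|_{z_j}=\|DQv\|_2$ for some $Q\in\mathrm{SO}(p)$ and a positive diagonal matrix $D$ with entries at most $\sqrt m\,n^\kappa$. Use the coordinates
$$u=DQ(x-z_j)/\rho.$$
Axis-aligned boxes in $u$ are rotated boxes in $x$.

For $\zeta\in[0,1]^p$, let $\mathcal D=\zeta+[-4,4)^p$. This cube contains the support of $w_j$, and it lies in $P$ because $5\sqrt p\,\rho<1$.

Let $F$ be $qw_j$ expressed in $u$. Only boundedly many factors affect $w_j$. Each is a fixed smooth function composed with an affine map whose linear part has norm at most two. The polynomial $q$ has bounded degree and is bounded by $\|q\|_P$ on $\mathcal D$. Thus all derivatives of $F$ of order at most $p$ are bounded by $C\|q\|_P$.

**Tensor differences.** Let $E_l$ act in one coordinate by evaluation at the left endpoint of the dyadic subinterval of length $8\cdot2^{-l}$ containing that coordinate. Put $\Delta_0=E_0$ and $\Delta_l=E_l-E_{l-1}$. Let $J=\lceil\log_2n\rceil$. For $\mathbf l\in\{0,\ldots,J\}^p$, define
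$$F_{\mathbf l}=(\Delta_{l_1}\otimes\cdots\otimes\Delta_{l_p})F$$
on $\mathcal D$, and extend it by zero.

The function $F_{\mathbf l}$ is constant on each of $2^{|\mathbf l|}$ disjoint boxes, where $|\mathbf l|=\sum_il_i$. Its values $c_B$ are mixed differences of $F$, so $|c_B|\le C\|q\|_P2^{-|\mathbf l|}$. Hölder's inequality over these boxes gives
$$\sum_B|c_B|^{2/3}\mu_n(B)^{1/3}\le C\|q\|_P^{2/3}\,2^{-2|\mathbf l|/3}\,2^{2|\mathbf l|/3}\mu_n(P)^{1/3}=Ca^{2/3}.$$
Moreover, $\sum_{\mathbf l}F_{\mathbf l}=E_J^{\otimes p}F$ differs from $F$ by at most $C\|q\|_P/n$, and both vanish outside $P$. Summing over $\mathbf l$ and $j$ and using (A.2) proves both inequalities.

**Separation.** In coordinate $u_i$, all box faces lie in $\zeta_i+8\cdot2^{-J}\mathbb Z$. Reduce the $n$ design coordinates modulo $8\cdot2^{-J}$, and choose $\zeta_i$ at the midpoint of a largest gap. Every design coordinate is then at least $2/n^2$ from every face. In the original coordinates this distance is at least $2\rho\,m^{-1/2}n^{-\kappa-2}$, so the boxes are separated. ∎

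**Proposition A.2 (Sparse approximation).** *Suppose $V_n(g)<V$ and $W:=L^{4p}V\le n^{2/3}$. There is a combination $g^*$ of at most $3n^{1/3}W$ separated rotated boxes, with coefficients bounded by $C$, such that $\|g-g^*\|_n^2\le8n^{-2/3}W$.*

*Proof.* Take a representation of $g$ whose leaves satisfy $\sum_ia_i^{2/3}\le V$, and apply Lemma A.1 to each leaf. Since $\sum_ia_i\le V^{3/2}$, we obtain $\tilde g=\sum_Bc_B\mathbf 1_B$ with
$$\|g-\tilde g\|_n^2\le W^3/n^2\le n^{-2/3}W,\qquad\sum_Ba_B^{2/3}\le W,$$
where $a_B=|c_B|\mu_n(B)^{1/2}$. Discard the terms with $a_B=0$.

Retain each remaining box independently with probability $\pi_B=\min\{1,(na_B^2)^{1/3}\}$, and give it coefficient $c_B/\pi_B$. The resulting $g^*$ has mean $\tilde g$, and its expected number of boxes is at most $n^{1/3}W$. By independence,
$$\mathbb E\|g^*-\tilde g\|_n^2\le\sum_{\pi_B<1}\frac{a_B^2}{\pi_B}=n^{-1/3}\sum_{\pi_B<1}a_B^{4/3}\le n^{-2/3}W.$$
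By Markov's inequality, some outcome satisfies three times both bounds.

If $\pi_B<1$, then $\mu_n(B)\ge1/n$ gives $c_B^2\le na_B^2=\pi_B^3$. Hence $|c_B|/\pi_B\le1$, and all coefficients are bounded. ∎

### A.2 Contraction around a sum of boxes

**Proposition A.3.** *Assume (P1)–(P4). Let $g^*$ be a combination of $k$ separated rotated boxes with coefficients bounded by $C$. If $\varepsilon_n\to0$ and*
$$L\|f_0-g^*\|_n^2+(k+1)L^2/n\le C\varepsilon_n^2,$$
*then the posterior contracts at rate $\varepsilon_n$, uniformly over these inputs.*

*Proof.* Put $\delta_n^2=\varepsilon_n^2/L$, so that $n\delta_n^2\to\infty$. Discard boxes containing no design point. If none remains, use $\mathbb R^p$ with coefficient zero.

**Local prior mass.** We use one tree for each box $B$. Let $Q_B$ be its rotation. The event $\|Q-Q_B\|_{\rm op}\le n^{-\kappa-3}$ has Haar probability at least $n^{-C}$, by invariance and a covering bound. On this event, the rotated design coordinates move by at most $\sqrt p\,n^{-\kappa-3}$.

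Consider a bounding hyperplane of $B$ with design points on both sides. Separation leaves a gap of length at least $18\sqrt p\,n^{-\kappa-3}$ in the corresponding coordinate under $Q$. The grid mesh is at most $2\sqrt p/b_n$, so the gap contains a cutpoint. Two cutpoints chosen on one coordinate have a design point of $B$ between them, so both splits are available. The remaining faces require no split.

Thus a tree with at most $2p$ splits has a leaf agreeing with $B$ on the design. Its conditional prior probability is at least $cb_n^{-2p}$. Require the mean of this leaf to be within $n^{-2}$ of the coefficient of $B$, and the other leaf means to be within $n^{-2}$ of zero. This has probability at least $n^{-C}$. Including $T=k$ and $|\sigma-\sigma_0|\le1/n$ gives
$$\Pi_n(d_n\le C\delta_n)\ge e^{-C(k+1)L}\ge e^{-Cn\delta_n^2}.$$

Let $\mathcal R(f,\sigma)$ be the likelihood ratio against the truth. On $\{d_n\le C\delta_n\}$, the mean and variance of $-\log\mathcal R$ are $O(n\delta_n^2)$. Jensen's and Chebyshev's inequalities (Ghosal and van der Vaart, 2007, Lemma 10) give
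$$\int\mathcal R\,d\Pi_n\ge e^{-C_1n\delta_n^2}\tag{A.3}$$
with probability tending to one.

**Total leaf count.** Under (P2), the leaf count of a tree satisfies $\Pi_n(K_t>j)\le e^{-cj\log j}$ for all large $j$, uniformly in $n$ (Heo and Jeong, 2026, Lemma B.2.10). Hence $\mathbb Ee^{uK_t}\le\vartheta^{-1/2}$ for some fixed $u>0$. By (P1), the total $K_+=\sum_tK_t$ satisfies $\Pi_n(K_+>j)\le Ce^{-uj}$.

Since $\mathbb E_0\mathcal R=1$, Tonelli's theorem and (A.3) show that $\{K_+>\bar K\}$ has vanishing expected posterior mass for $\bar K=\lceil C_2n\delta_n^2\rceil$ and large $C_2$.

**Likelihood bound.** If $K_+\le\bar K$, the design vector of $f-f_0$ lies in one of $n^{C\bar K}$ fixed subspaces of dimension at most $\bar K+1$. By a chi-squared tail bound and a union bound, all projections of $\xi$ onto these subspaces have squared length at most $C\bar KL\le Cn\varepsilon_n^2$, with probability tending to one.

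Write $d=\|f-f_0\|_n$, $s_f^2=n^{-1}\sum_i\{Y_i-f(x_i)\}^2$, and $s_0^2=n^{-1}\sum_i\xi_i^2$. With probability tending to one, simultaneously for these $f$,
$$|s_f^2-s_0^2-d^2|\le C\varepsilon_nd,\qquad|s_0^2-\sigma_0^2|\le\varepsilon_n.$$
With $\varphi(t)=t-1-\log t\ge0$, we have the identity
$$-\frac2n\log\mathcal R=\varphi(s_f^2/\sigma^2)+\log(s_f^2/s_0^2)-\varphi(s_0^2/\sigma_0^2).$$
The last term is $O(\varepsilon_n^2)$. If $d>M_1\varepsilon_n$ with $M_1$ large, the middle term is at least $cM_1^2\varepsilon_n^2$.

If $d\le M_1\varepsilon_n$, the middle term is $O(M_1^2\varepsilon_n^2)$ and $|s_f-\sigma_0|\le C\varepsilon_n$. In that case $|\sigma-\sigma_0|>M_2\varepsilon_n$ with $M_2$ large makes the first term at least $cM_2^2\varepsilon_n^2$.

Choosing $M_1$ and then $M_2$ gives $\mathcal R\le e^{-n\varepsilon_n^2}$ on $\{K_+\le\bar K,\ d_n>(M_1+M_2)\varepsilon_n\}$. Division by (A.3) completes the proof. ∎

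### A.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Take $V=V_n(g_n)+n^{-1/3}$. By (3), $W=L^{4p}V$ satisfies $L^2n^{-2/3}W\le\varepsilon_n^2$. Proposition A.2 therefore applies, and its output satisfies the hypothesis of Proposition A.3. ∎

*Proof of Corollary 1.* In (a), Hölder's inequality gives $V_n(g_n)\le CK_n^{2/3}$.

In (b), put $g_{-1}=0$. By nestedness, $g_j-g_{j-1}$ is constant on the leaves of $g_j$. It is admissible with $2C_0$ in place of $C_0$, and its empirical norm is at most $C2^{-js}$. By (2),
$$n^{-2/3}V_n(g_J)\le Cn^{-2/3}\sum_{j=0}^J2^{2j(1-s)/3}\le CLn^{-2s/(2s+1)}.$$
Also $\|f_0-g_J\|_n^2\le Cn^{-2s/(2s+1)}$. Apply Theorem 1. ∎

### A.4 Proof of Theorem 2

By subadditivity, it suffices to approximate one component. Suppress $r$ and denote the component by $f_0$. Put
$$a=\max_k\alpha_k,\qquad s=\bar\alpha/d\le1,\qquad\delta_{jk}=2^{-ja/\alpha_k}\le2^{-j}.$$

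**Approximation at one scale.** On each dyadic cube of side $2^{-j}$ meeting $A[-2,2]^p$, let $\Phi^j$ and $\psi_l^j$ be the first-order Taylor polynomials at its center. Their errors are $O(4^{-j})$. Let $[\cdot]_j$ round coordinate $k$ down to a multiple of $\delta_{jk}$, and set
$$g_j(x)=h\{[\Phi^j(Ax)]_j\}\prod_l\mathbf 1\{\psi_l^j(Ax)>0\},\qquad g_{-1}=0.$$

Either $\Phi^j=\Phi$, or $4^{-j}\le\delta_{jk}$ for every $k$. Thus coordinate $k$ of $[\Phi^j]_j$ is within $C\delta_{jk}$ of that of $\Phi$, and the error in $h$ is $O(2^{-ja})$. The indicators differ from the true ones on a set of $\mu$-measure $O(4^{-j})$. Since $a\le1$,
$$\|f_0-g_j\|_{L_2(\mu)}\le C2^{-ja}.$$

**Successive differences.** On one cube, $[\Phi^j]_j$ takes at most $C\prod_k(2^{-j}/\delta_{jk})$ values. Given its value, $[\Phi^{j-1}]_{j-1}$ takes boundedly many values, because coordinate $k$ of each is within $C\delta_{jk}$ of that of $\Phi$. The functions $\psi_l^j$ and $\psi_l^{j-1}$ have boundedly many sign patterns.

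Fixing the cube, both rounded values, and the signs imposes boundedly many affine inequalities on $x$. Up to a null set, $g_j-g_{j-1}$ is therefore constant on each of
$$N_j\le C\prod_k\delta_{jk}^{-1}=C2^{ja/s}$$
disjoint polytopes with boundedly many facets.

**Application of the oracle inequality.** Choose $J$ with $2^{Ja/s}\asymp n^{1/(2s+1)}$. The polytopes at levels $j\le J$ use $O(n)$ hyperplanes. They are admissible on an event $\mathcal E_n$ of probability tending to one. Hölder's and Jensen's inequalities give
$$n^{-2/3}\mathbb E\{V_n(g_J);\mathcal E_n\}\le n^{-2/3}\sum_{j=0}^J\big(N_j\|g_j-g_{j-1}\|_{L_2(\mu)}\big)^{2/3}\le CLn^{-2s/(2s+1)}.$$
Also $\mathbb E\|f_0-g_J\|_n^2\le Cn^{-2s/(2s+1)}$. By Markov's inequality, (3) holds with the stated rate with probability tending to one. Theorem 1 is uniform, so it applies conditionally on the design. ∎

## B Posterior Contraction Lower Bounds

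For a probability measure $\mu$, define the truncated error
$$e_\mu(g,f_0)^2=\int\min\{|g-f_0|,1\}^2\,d\mu.$$

### B.1 From approximation to posterior lower bounds

**Proposition B.1.** *Assume (P3), with any prior on the forest structure. Let the predictors be independent draws from $\mu$, which may depend on $n$. Let $k_n\le n$ and $k_n/L\to\infty$. There is a constant $C_*$, depending only on $p$, with the following property. If*
$$e_\mu(g,f_0)^2\ge C_*k_nL/n\tag{B.1}$$
*for every linear combination $g$ of at most $k_n$ leaves of any forest allowed by the prior, then $\{k_n/(nL)\}^{1/2}$ is a lower rate.*

*Proof.* Write $k=k_n$. Let $H$ be the zero–one matrix recording which observations reach which leaves of the forest.

**Small rank.** Consider the sets $\{|g-f_0|>t\}$, where $t>0$ and $g$ is a combination of $k$ rotated boxes. On $2n$ points, first fix the subsets cut out by the boxes. Membership is then determined by $4n$ affine inequalities in the coefficients and $t$. The growth function of this class thus satisfies $S(2n)\le n^{Ck}$.

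The relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) states that, with probability at least $1-1/n$, every set $E$ in the class satisfies
$$\mu(E)-\mu_n(E)\le2\big[\mu(E)\log\{4nS(2n)\}/n\big]^{1/2}.$$
Hence $\mu_n(E)\ge\mu(E)/2-CkL/n$. Integrating against $2t\,dt$ on $(0,1)$ gives
$$\|g-f_0\|_n^2\ge e_\mu(g,f_0)^2/2-CkL/n.$$
If $\operatorname{rank}H\le k$, then $f$ agrees on the design with a combination of at most $k$ of its leaves. For large $C_*$, (B.1) gives $\|f-f_0\|_n^2\ge kL/n$.

**Large rank.** Otherwise, let $H'$ consist of $k$ linearly independent columns of $H$. The determinant of $H'^{\top}H'$ is a positive integer, and the singular values of $H'$ are at most $n$. If $j$ of them are at least $1/2$, then $1\le n^j2^{-(k-j)}$. Thus $j\ge k/\log_2(2n)$. Since $HH^\top\succeq H'H'^\top$, the matrix $H$ also has at least $j$ such singular values.

Given the structure, $\sigma$, and the data, the design vector of $f$ is Gaussian with covariance
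$$H(\sigma^{-2}H^\top H+\tau^{-2}I)^{-1}H^\top.$$
If $\sigma\ge\sigma_0/2$, at least $j$ eigenvalues are at least $v_0=(4\sigma_0^{-2}+4\tau^{-2})^{-1}$. A noncentral chi-squared variable is stochastically larger than a central one. The conditional probability of $n\|f-f_0\|_n^2\le v_0j/2$ is therefore at most $\Pr(\chi_j^2\le j/2)$, which tends to zero.

If $\sigma<\sigma_0/2$, then $d_n>\sigma_0/2$. Averaging over structures and $\sigma$ proves the claim. ∎

### B.2 An invariant of right angles

For $0<r\le1$, let $U_r$ be the uniform law on $Z_r=[-r,r]^2\times[-1,1]^{p-2}$.

**Lemma B.2 (Approximation of an unbalanced corner).** *Let $u$ be a function of the first two coordinates that is constant on finitely many sectors with apex zero. Suppose $\mathcal J:=\mathcal J(0,\theta_*)\ne0$ for some $\theta_*$. There are $c,c_0>0$, depending only on $u$ and $p$, such that every linear combination $g$ of $k\ge1$ rotated boxes satisfies*
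$$e_{U_r}(g,u)\ge c/k,$$
*provided that $p=2$ or $kr\le c_0$.*

*Proof.* **Definition of the invariant.** Let $\langle\theta\rangle$ be the distance from $\theta$ to $\theta_*+(\pi/2)\mathbb Z$. Let $\gamma_0$ be its smallest positive value over the rays across which $u$ jumps. Such a ray exists, since the jumps of $u$ sum to zero and $\mathcal J\ne0$.

Draw $\gamma$, $t$, and $z$ independently and uniformly from $(0,\gamma_0)$, $(0,r)$, and $[-1,1]^{p-2}$. Put $\chi(\theta)=\mathbf 1\{\langle\theta\rangle<\gamma\}$. For a convex polygon $P\subset[-r,r]^2$ with counterclockwise edges $[a,b]$ of directions $\theta_{ab}$, define the integer
$$\Lambda(P)=\sum_{[a,b]}\chi(\theta_{ab})\big(\mathbf 1\{\|b\|_2<t\}-\mathbf 1\{\|a\|_2<t\}\big).\tag{B.2}$$
Set $\Lambda(P)=0$ if $P$ has empty interior.

The functional $\Lambda$ is additive when a polygon is cut by a line, because subdivided edges telescope and the two new edges cancel. It therefore extends linearly to polygonal step functions. Vertices on the boundary of the square contribute nothing. Summing over the sectors of $u$ gives $\Lambda(u)=-\mathcal J$.

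**Rotated boxes.** Let $B_z$ be the slice of a rotated box at $z$, restricted to the square. By (B.2), $\Lambda(B_z)\ne0$ requires a vertex in the open disc of radius $r$ whose two edges have different values of $\chi$. This is impossible when $p=2$, since $\chi$ has period $\pi/2$.

For $p\ge3$, such a vertex comes from two faces with orthonormal normals $(a_1,b_1),(a_2,b_2)\in\mathbb R^2\times\mathbb R^{p-2}$, where $a_1$ and $a_2$ are linearly independent. Its position is $v_0+Gz$, with $G^\top a_i=-b_i$. Orthogonality gives
$$|a_1\cdot a_2|=|b_1\cdot b_2|\le\|G\|_{\rm op}^2\|a_1\|_2\|a_2\|_2.$$
The angle between the two edges thus differs from $\pi/2$ by at most $(\pi/2)\min\{1,\|G\|_{\rm op}^2\}\le(\pi/2)\|G\|_{\rm op}$. Their values of $\chi$ differ with probability at most $C\|G\|_{\rm op}$.

If $G\ne0$, the event $\|v_0+Gz\|_2<r$ confines $z$ to a slab and has probability at most $Cr/\|G\|_{\rm op}$. By independence, each pair of faces contributes probability at most $Cr$. There are at most $4p^2k$ pairs. For small $c_0$, the slice $g_z$ therefore satisfies $\Lambda(g_z)=0$ with probability at least $1/2$.

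**A bound for convex cells.** Let $\theta_0$ be the direction of a diameter of $P$, and let $w$ be the width of $P$ perpendicular to it. The area satisfies $|P|\ge w\operatorname{diam}(P)/2\ge w^2/2$.

The indicator differences in (B.2) sum to zero, so we may replace $\chi(\theta_{ab})$ by $\chi(\theta_{ab})-\chi(\theta_0)$. This factor is nonzero with probability at most $C|\sin(\theta_{ab}-\theta_0)|$. Independently, the indicator difference is nonzero with probability at most $\|b-a\|_2/r$. Hence
$$\mathbb E_{\gamma,t}|\Lambda(P)|\le\frac Cr\sum_{[a,b]}\|b-a\|_2\,|\sin(\theta_{ab}-\theta_0)|=\frac{2Cw}r\le\frac{C'|P|^{1/2}}r.\tag{B.3}$$

**Conclusion.** For each $z$, the function $u-g_z$ takes a constant value $\beta_P$ on each of at most $Ck^2$ convex cells of a line arrangement. If $\Lambda(g_z)=0$, then $\sum_P\beta_P\Lambda(P)=-\mathcal J$. Since each $\Lambda(P)$ is an integer, this implies
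$$\sum_P\min\{|\beta_P|,1\}\,|\Lambda(P)|\ge\min\{|\mathcal J|,1\}.$$
Taking expectations and applying (B.3) and the Cauchy–Schwarz inequality gives
$$\tfrac12\min\{|\mathcal J|,1\}\le\frac Cr\,\mathbb E_z\sum_P\min\{|\beta_P|,1\}|P|^{1/2}\le Ck\,e_{U_r}(g,u).\qquad∎$$

### B.3 Proof of Theorem 3

**Balanced functions.** At each interior vertex $v$, group the rays by direction modulo $\pi/2$. The four jumps in each group sum to zero, so some combination of the four corresponding quadrants at $v$ has exactly these jumps. Subtract all these combinations from $f_0$.

Consider the jump of a polygonal step function across a fixed line. Its change on passing a point equals the sum of the counterclockwise jumps across the two opposite rays at that point. For a subtracted combination, this change occurs only at its apex, where it matches the change for $f_0$. The remainder therefore has a constant jump along each line within the square. Subtracting multiples of half-plane indicators leaves a constant.

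Thus $f_0$ is almost everywhere a fixed finite combination of rotated boxes. These boxes are separated with probability tending to one, and Proposition A.3 gives the rate $Ln^{-1/2}$.

**Unbalanced functions.** The upper bounds in (a) and (c) follow from Corollary 1(a). For the lower bounds, center Lemma B.2 at an unbalanced vertex. Restricting the uniform law $\mu$ to a translate of $Z_r$ gives $e_\mu\ge r\,e_{U_r}$.

For $p=2$, a small fixed $r$ yields $e_\mu(g,f_0)\ge c/k$. For $p\ge3$, taking $r$ to be a small multiple of $1/k$ yields $e_\mu(g,f_0)\ge c/k^2$. Apply Proposition B.1 with $k_n=\lfloor c(n/L)^{1/3}\rfloor$ and $k_n=\lfloor c(n/L)^{1/5}\rfloor$, respectively.

**Construction for part (b).** Write $K=K_n$. Let $u$ be the indicator of a wedge of angle $\pi/4$ in the first two coordinates, with apex zero. Put $r=c_0/(2n)$ and $\delta=c_1K^{-p}$, with $c_1\le1/8$ small. For $j=1,\ldots,K$, define
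$$z_j=\tfrac12\big(j/K,(j/K)^2,\ldots,(j/K)^p\big),\qquad Z^{(j)}=z_j+\delta Z_r.$$
Let $\mu$ be the equal mixture of the uniform laws on these sets.

A balanced tree separates the sets by cutting the first coordinate midway between consecutive centers. Two further splits in each part give a tree $f_0$ with $3K$ leaves that equals $u(x-z_j)$ on $Z^{(j)}$. The probability that (1) fails is at most $Cn^{1-\kappa}/(\delta r)\le Cn^{p+2-\kappa}\to0$. Corollary 1(a) gives the upper bound.

No hyperplane meets $p+1$ of the sets $Z^{(j)}$. Otherwise, its equation with unit normal would give a polynomial of degree at most $p$ that is $O(\delta)$ at $p+1$ of the points $j/K$. By Lagrange interpolation, its coefficients would be $O(K^p\delta)=O(c_1)$. For small $c_1$, this contradicts the normalization.

Let $g$ be a combination of $k\le n$ rotated boxes. Let $k_j$ count the boxes with a bounding hyperplane meeting $Z^{(j)}$. Then $\sum_jk_j\le2p^2k$, and the other boxes add only a constant on $Z^{(j)}$. Lemma B.2, after translation and dilation, and Jensen's inequality give
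$$e_\mu(g,f_0)^2\ge\frac cK\sum_{j=1}^K(k_j+1)^{-2}\ge c\left(\frac K{k+K}\right)^2.$$
Condition (B.1) holds with $k_n=\lfloor c(K^2n/L)^{1/3}\rfloor$, which exceeds $K$ for large $n$. Proposition B.1 gives the lower rate $L^{-2/3}(K/n)^{1/3}$, which implies the stated one. ∎

### B.4 Proof of Theorem 4

Let $g$ be a combination of $k$ boxes using $T_0$ rotations. List the rows of these rotations as $v_1,\ldots,v_m$, where $m=pT_0$. For small $\delta>0$, define
$$\Delta F(x)=\sum_{s\in\{\pm1\}^m}\Big(\prod_is_i\Big)F\Big(x+\delta\sum_is_iv_i\Big).$$

**Differences of the forest.** The mixed difference of a box indicator in its own $p$ directions vanishes outside distance $p\delta$ of its corners. The remaining differences enlarge this distance to at most $m\delta$. Thus $\Delta g=0$ outside a set of volume $Ck\delta^p$.

**Differences of the truth.** There is $c_1>0$, depending only on $p$ and $T_0$, such that at least half of the unit sphere satisfies $\min_i|\omega\cdot v_i|\ge c_1$. For such $\omega$, put $S=\sum_i|\omega\cdot v_i|$ and
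$$x=(\tfrac12+\delta S-c_1\delta t)\,\omega,\qquad\tfrac12\le t\le\tfrac32.$$
Then
$$\Big\|x+\delta\sum_is_iv_i\Big\|_2=\tfrac12-c_1\delta t+\delta\sum_i\big(|\omega\cdot v_i|+s_i\,\omega\cdot v_i\big)+O(\delta^2).$$
The sum is zero for exactly one sign vector and at least $2c_1$ for all others. Exactly one translate therefore lies in the ball, and $|\Delta f_0(x)|=1$. These points form a set of volume at least $c\delta$.

**Conclusion.** Take $\delta=c_2k^{-1/(p-1)}$ with $c_2$ small. Then $|\Delta(f_0-g)|=1$ on a set of volume at least $c\delta$. At each of its points, one of the $2^m$ translates has $|f_0-g|\ge2^{-m}$, and all translates lie in the cube. Hence
$$e_\mu(g,f_0)^2\ge ck^{-1/(p-1)},$$
uniformly over the rotations. Proposition B.1 with $k_n=\lfloor c(n/L)^{(p-1)/p}\rfloor$ proves the theorem. ∎
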